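# Predicting random fields on bounded regions under two-sided spectral bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a stationary random field on $\mathbb R^d$ has a spectral density between $C_0$ and $C_1$ times $(1+|\omega|^2)^{-\alpha/2}$, where $\alpha>d$ and $T=C_1/C_0>1$. This work bounds the fraction of the variance of a kriging error due to frequencies $|\omega|\le r$, for $r\ge1$. The bounds are uniform over such densities, over all linear predictands in a bounded region, and over designs of fill distance $\delta$. On an infinite lattice, $T$ affects only the constant in the corresponding bound. On a bounded region it enters the exponent. For every region with $C^1$ boundary, the fraction is $O\{(r\delta)^\theta\}$ for all $\theta<(4/\pi)\arctan T^{-1/2}$. When $\alpha$ is an integer, no larger threshold holds for all such regions. For a cube and any $\alpha>d$, the best exponent is exactly $2\varepsilon/\pi$, where $\tan\varepsilon-\varepsilon=\pi/(T-1)$. The same exponents give the worst-case rates for prediction under a misspecified spectral density whose relative error is $O(|\omega|^{-2})$.

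## 1. Introduction

Let $Z$ be a mean 0 weakly stationary random field on $\mathbb R^d$ with spectral density $f$. The spectral representation matches $Z(t)$ with $e^{i\omega^Tt}$, and each linear functional of $Z$ with a function $V$ such that the variance is $\int|V|^2f$. Stein (1999) bounded the share of this integral coming from $|\omega|\le r$, uniformly over all errors $V$ of optimal linear predictors. Up to the choice of constants, his basic assumption is

$$C_0\langle\omega\rangle^{-\alpha}\le f(\omega)\le C_1\langle\omega\rangle^{-\alpha},\qquad \langle\omega\rangle=(1+|\omega|^2)^{1/2},\quad\alpha>d. \tag{1.1}$$

For observations on $\delta\mathbb Z^d$, this assumption suffices. The share is $O\{(r\delta)^\alpha\}$, and $T=C_1/C_0$ appears only as a constant factor. He obtained the same rate on a finite interval for $\alpha=2n$, with $n-1$ derivatives also observed. That result uses a further condition, his (3.3), which makes the covariance function smoother at nonzero lags than at the origin.

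This work asks what (1.1) alone implies on a bounded region. It turns out that $T$ moves into the exponent, and that the shape of the region matters. Assume $T>1$ and define $\varepsilon_s,\varepsilon_c\in(0,\pi/2)$ by

$$\cos\varepsilon_s=\frac{T-1}{T+1},\qquad \tan\varepsilon_c-\varepsilon_c=\frac{\pi}{T-1}. \tag{1.2}$$

The exponent for smooth regions is $\theta_s=2\varepsilon_s/\pi=(4/\pi)\arctan T^{-1/2}$, and that for the cube is $\theta_c=2\varepsilon_c/\pi$. Since $\int_0^\varepsilon x\sin x\,dx<\frac\pi2\int_0^\varepsilon\sin x\,dx$, we have $\theta_s<\theta_c<1$.

| $T$ | 2 | 10 | 100 | $T\to\infty$ |
|---|---|---|---|---|
| $\theta_s$ | 0.784 | 0.390 | 0.127 | $\sim(4/\pi)T^{-1/2}$ |
| $\theta_c$ | 0.861 | 0.568 | 0.283 | $\sim(2/\pi)(3\pi/T)^{1/3}$ |

For an example, take $T=10$ and multiply the density $(1+\omega^2)^{-1}$ by 10 wherever $\sin|\omega|>\cos\varepsilon_c\approx0.627$. On the lattice $N^{-1}\mathbb Z$, the largest share due to a fixed band is $O(N^{-2})$. When sites and predictands are restricted to $[0,1]$, the largest share due to a sufficiently wide fixed band has exact order $N^{-0.568\ldots}$. The oscillation in $f$ gives the covariance a singularity at lag 1, which couples the two ends of the interval. With many intervals, the coupling can be made stronger.

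Kirchner and Bolin (2022) characterize when misspecified predictors are uniformly asymptotically optimal. Bevilacqua and Araya (2026) show that the spectral energy of a kriging residual leaves bounded sets of frequencies. The corresponding question in kernel interpolation is superconvergence [Schaback (2018)]. There, Karvonen, Santin and Wenzel (2025) point out that kernels with equivalent norms can impose different conditions for a faster rate. None of these works gives a rate under (1.1) alone.

Exponents that depend on a ratio of bounds are familiar elsewhere. They occur for elliptic equations [Meyers (1963)] and for orthogonal polynomials [Denisov (2016)]. In particular, $\theta_s$ is also the Hölder exponent found by Piccinini and Spagnolo (1972) for isotropic elliptic equations in the plane. Our use of inward translations as test functions follows Savaré (1998), and the lower bounds use the power singularities of Wiener–Hopf theory [Eskin (1981)].

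Section 2 treats smooth regions and Section 3 the cube. Section 4 proves sharpness, and Section 5 considers misspecified spectral densities. The Appendix proves an inequality of Bernstein type. The lower bounds concern worst cases over densities and linear predictands. We do not settle the sharpness of $\theta_s$ for noninteger $\alpha$, or the exponent of a particular smooth region such as a ball.

## 2. Observations on a smooth region

Let $R$ be the closure of a bounded open set with Lipschitz boundary, not necessarily connected. Put $\tau=\alpha/2$ and $w=\langle\omega\rangle^\alpha f$, so that $C_0\le w\le C_1$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$, and $\|\cdot\|_2$ for the unweighted norm. The transform $\hat u(\omega)=\int e^{i\omega^Tt}u(t)\,dt$ identifies the Sobolev space $H^{-\tau}(\mathbb R^d)$ with $L^2(f)$.

Let $\mathscr V_R$ be the closed span of $e^{i\omega^Tt}$, $t\in R$, and let $P$ be the orthogonal projection onto it. The space $\mathscr V_R$ consists of all $\hat u\in L^2(f)$ with $u$ supported in $R$, and those with $u\in C_c^\infty(\operatorname{int}R)$ are dense in it [McLean (2000), Theorem 3.29]. We allow complex coefficients, but the errors used for the lower bounds are real random variables.

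Let $X\subset R$ be finite, with fill distance $\delta=\sup_{t\in R}\operatorname{dist}(t,X)$. Let $\mathscr V_X$ be spanned by the values of $Z$ on $X$, together with any chosen mean square derivatives at these sites. An *error* is a nonzero $V\in\mathscr V_R$ orthogonal to $\mathscr V_X$. Define

$$M_X(r)=\sup_{\text{errors }V}\ \|V\|^{-2}\int_{|\omega|\le r}|V|^2f .$$

In Sections 2 and 3, the positive constants $C$ and $c$ depend only on $R,\alpha,C_0,C_1$ and the exponent $\theta$.

**Theorem 1.** *Suppose $R$ has $C^1$ boundary and $0<\theta<\theta_s$. Then, for every $f$ satisfying (1.1), every design $X$ and every $r\ge1$,*

$$M_X(r)\le C(r\delta)^\theta. \tag{2.1}$$

No continuity of $f$ and no separation between sites is needed. We first reduce (2.1) to a statement that does not involve the design. This reduction holds for any Lipschitz $R$.

For $\chi\in C_c^\infty$, write $[\chi]\hat u=\widehat{\chi u}$. This operator is convolution with a Schwartz function. By Young's inequality, it is bounded on $L^2(\rho)$ for any *temperate* weight, meaning one with $\rho(\omega+\xi)\le C\langle\xi\rangle^n\rho(\omega)$ for some $n$. Likewise,

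$$|b(\omega+\xi)-b(\omega)|\le C\langle\xi\rangle^n\langle\omega\rangle^{-\tau}\quad\text{implies}\quad\|b[\chi]U-[\chi](bU)\|_2\le C\|U\|. \tag{2.2}$$

Choose finitely many $\chi_j\in C_c^\infty$ summing to 1 near $R$, and probability densities $k_j\in C_c^\infty$, such that $t+hs\in R$ for $t\in R\cap\operatorname{supp}\chi_j$, $s\in\operatorname{supp}k_j$ and $0<h\le1$. Then

$$S_hU=\sum_j\hat k_j(h\omega)[\chi_j]U$$

maps $\mathscr V_R$ into itself, and for each $n\ge0$,

$$|1-\hat k_j(h\omega)|\le C\min(1,h\langle\omega\rangle),\qquad|\hat k_j(h\omega)|\le C_n(h\langle\omega\rangle)^{-n}. \tag{2.3}$$

**Lemma 1.** *For $U\in\mathscr V_R$, $\ \operatorname{dist}(U,\mathscr V_X)^2\le C\int\min(1,\delta\langle\omega\rangle)|U|^2f$.*

**Proof.** We may assume $\delta$ is small. The weight $\rho=\min(1,\delta\langle\omega\rangle)\langle\omega\rangle^{-\alpha}$ is temperate uniformly in $\delta$. Since $\alpha>1$, (2.3) gives

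$$\|U-S_\delta U\|^2+\delta^\alpha\|S_\delta U\|_2^2\le C\int\rho|U|^2 .$$

Let $V$ be an error of norm 1. The function $z(t)=(e^{i\omega^Tt},V)$ vanishes on $X$ and has $\|z\|_{H^\tau}\le C$. For $\tau>d/2$ and small $\delta$, every $z\in H^\tau$ vanishing on $X$ satisfies $\|z\|_{L^2(R)}\le C\delta^\tau\|z\|_{H^\tau}$ [Arcangéli, López de Silanes and Torrens (2007), applied to each component of $R$]. Writing $S_\delta U=\hat u$, we get

$$|(S_\delta U,V)|=\Big|\int_Ruz\Big|\le C\delta^\tau\|S_\delta U\|_2 .$$

Hence $|(U,V)|^2\le C\int\rho|U|^2$. Take the supremum over $V$. $\square$

**Lemma 2.** *Let $0<\theta<1$. Suppose that, whenever $r\ge1$, $\|\varphi\|=1$ and $\varphi$ vanishes for $|\omega|>r$,*

$$\int_{|\omega|>L}|P\varphi|^2f\le C(r/L)^\theta\qquad\text{for all }L>0. \tag{2.4}$$

*Then (2.1) holds.*

**Proof.** Assume $\delta\le1$. Use $\min(1,\delta\langle\omega\rangle)\le\delta+\min(1,\delta|\omega|)$ in Lemma 1, and integrate (2.4) over $0<L<1/\delta$. This gives $\operatorname{dist}(P\varphi,\mathscr V_X)^2\le C(r\delta)^\theta$. For an error $V$, as in Stein's (3.1),

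$$|(\varphi,V)|=|(P\varphi,V)|\le\operatorname{dist}(P\varphi,\mathscr V_X)\|V\|.$$

Take the supremum over $\varphi$. $\square$

To prove (2.4), we translate by a random distance. Fix $0<\theta<1$ and $L>0$, and put $\varepsilon=\pi\theta/2$. There is a positive random variable $a$ with

$$Ee^{-sa}=\{1+(s/L)^\theta\}^{-1},\qquad\operatorname{Re}s\ge0,$$

namely a scaled Mittag-Leffler variable [Pillai (1990)]. Set $g(x)=L^\theta E(1-e^{iax})$. With $y=|x/L|^\theta$ and $\Delta=1+2y\cos\varepsilon+y^2$,

$$\operatorname{Re}g=L^\theta\,\frac{y\cos\varepsilon+y^2}{\Delta},\qquad\operatorname{Im}g=-\operatorname{sgn}(x)\,L^\theta\,\frac{y\sin\varepsilon}{\Delta}. \tag{2.5}$$

Thus $|\operatorname{Im}g|\le\tan\varepsilon\,\operatorname{Re}g$ and $\operatorname{Re}g\asymp\min(|x|,L)^\theta$. Since $\min(1,x)\le2(1-e^{-x})$ for $x\ge 0$, we also have

$$L^\theta E\min(1,sa)\le2s^\theta\quad(s>0),\qquad|g(x+x')-g(x)|\le4|x'|^\theta. \tag{2.6}$$

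**Proof of Theorem 1.** Take $\varphi$ as in Lemma 2 and put $U=P\varphi$, so that $\|U\|\le1$ and $\|U-\varphi\|\le1$.

Let $\eta>0$ be a small number, to be fixed below. Because the boundary is $C^1$, there are $a_0>0$, unit vectors $e_j$ and finitely many real $\chi_j\in C_c^\infty$ with the following properties:

- $\sum\chi_j^2\le1$, with equality near $R$;
- $t+sv\in R$ whenever $t\in R\cap\operatorname{supp}\chi_j$, $0<s\le a_0$, $|v|=1$ and $v^Te_j>\eta$.

With $\mu$ the uniform probability on the unit sphere, define

$$g_j(\omega)=2\int_{v^Te_j>\eta}g(v^T\omega)\,\mu(dv),\qquad U_j=[\chi_j]^2U,\qquad\Phi=\sum_jg_jU_j .$$

On the event $a\le a_0$, the function $(1-e^{iav^T\omega})U_j$ belongs to $\mathscr V_R$ for $v^Te_j>\eta$, so it is orthogonal to $U-\varphi$. By (2.6), the complementary event has probability at most $CL^{-\theta}$. Hence $|(\Phi,U-\varphi)|\le C$. Also $|g_j|\le Cr^\theta$ on the support of $\varphi$. Therefore

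$$|(U+\Phi,U)|\le Cr^\theta. \tag{2.7}$$

Next we show that the $g_j$ all lie close enough to one positive weight. Define $\rho$ and $m_j$ by

$$\rho=\frac{1+\int\operatorname{Re}g(v^T\omega)\,\mu(dv)}{\cos^2\varepsilon},\qquad1+g_j=\rho(1+m_j).$$

Then $\rho\ge1$ and $\rho\asymp1+\min(|\omega|,L)^\theta$.

If $\eta$ were 0, the evenness of $\operatorname{Re}g$ would give $1+g_j=\rho\cos^2\varepsilon\,(1+iy')$ with $|y'|\le\tan\varepsilon$. We would then have

$$|m_j|^2\le\sin^4\varepsilon+\sin^2\varepsilon\cos^2\varepsilon=\sin^2\varepsilon .$$

Removing the directions with $0\le v^Te_j\le\eta$ changes $m_j$ by at most $C\eta$, with $C$ independent of $\eta$ and $L$. Since $\varepsilon<\varepsilon_s$, we can fix $\eta$ and $\sigma$, independently of $L$, so that $|m_j|\le\sigma<\sin\varepsilon_s$.

Put $b=\rho^{1/2}\langle\omega\rangle^{-\tau}$. By (2.6) and $\rho\ge1$, the functions $\rho^{1/2}$ and $\rho^{1/2}m_j=(1+g_j)\rho^{-1/2}-\rho^{1/2}$ change by at most $C|\xi|^\theta$ under translation by $\xi$. Both are at most $C\langle\omega\rangle$ in modulus, while

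$$|\langle\omega+\xi\rangle^{-\tau}-\langle\omega\rangle^{-\tau}|\le C\langle\xi\rangle^{\tau+2}\langle\omega\rangle^{-\tau-1}.$$

So (2.2) applies to $bm_j$ and to $b$. Using it once for each gives

$$\Big\|\sum_jbm_jU_j-\mathcal A(bU)\Big\|_2\le C,\qquad\mathcal A=\sum_j[\chi_j]\,m_j\,[\chi_j].$$

The operators $[\chi_j]$ are self-adjoint on unweighted $L^2$, and $\sum\chi_j^2\le1$. By Cauchy–Schwarz, $\mathcal A$ has norm at most $\sigma$.

Let $J=\int w|bU|^2=\int\rho|U|^2f$, which is finite because $\rho$ is bounded. Since $U+\Phi=\rho(U+\sum m_jU_j)$,

$$\operatorname{Re}(U+\Phi,U)\ge J-\sigma\|bU\|_2\|wbU\|_2-CJ^{1/2}.$$

The pointwise bound $w^2+C_0C_1\le(C_0+C_1)w$ yields Kantorovich's inequality

$$\|bU\|_2\|wbU\|_2\le\frac{C_0+C_1}{2\sqrt{C_0C_1}}\,J=\frac J{\sin\varepsilon_s}.$$

Together with (2.7), this gives $(1-\sigma/\sin\varepsilon_s)J\le Cr^\theta+CJ^{1/2}$, and so $J\le Cr^\theta$. As $\rho\ge cL^\theta$ for $|\omega|>L$, (2.4) follows. $\square$

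## 3. Observations on a cube

For a cube, the exponent is larger and the endpoint is attained.

**Theorem 2.** *If $R=[0,1]^d$, then (2.1) holds with $\theta=\theta_c$ for every $f$ satisfying (1.1), every design and every $r\ge1$.*

The gain comes from dividing $u$ between two opposite faces by linear functions of $t$. Multiplication by $t$ becomes differentiation in frequency. Kantorovich's inequality can then be replaced by the following lemma, which is proved in the Appendix.

**Lemma 3.** *Let $C_0\le w\le C_1$ on $\mathbb R$. If $Q\ge0$ is integrable and its Fourier transform vanishes outside $[-\sigma,\sigma]$, then*

$$\Big|\int wQ'\Big|\le\sigma\cot\varepsilon_c\int wQ .$$

**Proof of Theorem 2.** Take $\theta=\theta_c$ and $\varepsilon=\varepsilon_c$, let $\varphi$ be as in Lemma 2, and put $U=P\varphi=\hat u$ and $Q=|U|^2$. From here on, $e_1$ is the first coordinate vector and $\omega=(\omega_1,\omega')$. Let $U_1=\widehat{t_1u}=-i\partial_1U$ and $U_0=U-U_1$. Both belong to $\mathscr V_R$ and have norm at most $C$. In particular, $\int|\partial_1Q|f\le C$.

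*Step 1.* We claim that, for $a>0$,

$$\operatorname{dist}(e^{ia\omega_1}U_0,\mathscr V_R)+\operatorname{dist}(e^{-ia\omega_1}U_1,\mathscr V_R)\le C\min(1,a). \tag{3.1}$$

By symmetry, it suffices to treat the first term, and we may assume $a\le1/2$.

Let $\mathcal E$ be an extension operator that is bounded from $H^n(R)$ to $H^n(\mathbb R^d)$ for every integer $n\ge0$ [E. M. Stein (1970), Chapter VI]. For $z\in H^n(\mathbb R^d)$, the function $z_a(t)=\{z-\mathcal E(z|_R)\}(t+ae_1)$ vanishes on $R\cap\{t_1<1-a\}$. On the rest of $R$ we have $1-t_1\le a$. Leibniz's rule and Poincaré's inequality in $t_1$ therefore give

$$\|(1-t_1)z_a\|_{H^n(R)}\le Ca\|z\|_{H^n}.$$

So the operator $z\mapsto\mathcal E\{(1-t_1)z_a|_R\}$ has norm at most $Ca$ on each $H^n(\mathbb R^d)$, and by interpolation on $H^\tau(\mathbb R^d)$.

Now let $\Phi$ be a unit vector orthogonal to $\mathscr V_R$, and put $z(t)=(e^{i\omega^Tt},\Phi)$. Then $z$ vanishes on $R$ and $\|z\|_{H^\tau}\le C$. The number $(e^{ia\omega_1}U_0,\Phi)$ is the value of $u$ on $(1-t_1)z(t+ae_1)$. That function agrees on $R$ with one of $H^\tau$ norm at most $Ca$, which proves (3.1).

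*Step 2.* Put $\Phi_a=(1-e^{ia\omega_1})U_0+(1-e^{-ia\omega_1})U_1$. Direct calculation gives

$$\operatorname{Re}(\Phi_a\bar U)=(1-\cos a\omega_1)Q+\sin(a\omega_1)\,\partial_1Q .$$

By (3.1), $|(\Phi_a,U-\varphi)|\le C\min(1,a)$. Also $|(\Phi_a,\varphi)|\le C\min(1,ra)$. Averaging over the random distance $a$ of Section 2 and using (2.6), we get

$$\int\{\operatorname{Re}g(\omega_1)\,Q-\operatorname{Im}g(\omega_1)\,\partial_1Q\}f\le Cr^\theta. \tag{3.2}$$

*Step 3.* We localize Lemma 3 in frequency. Let $H\ge1$. Let $q$ be a real smooth function supported in $H/2\le|x|\le2H$, with $|q^{(n)}|\le C_nH^{-n}$ for all $n\ge0$. Fix $\kappa=(1+\theta)/2$, so that $\theta<\kappa<1$. We claim that

$$\Big|\int q(\omega_1)^2\,\partial_1Q\,f\Big|\le\cot\varepsilon\int q(\omega_1)^2Qf+CH^{-\kappa}. \tag{3.3}$$

Put $b=q(\omega_1)\langle\omega\rangle^{-\tau}$, so that $|\partial_1^nb|\le C_nH^{-n}\langle\omega\rangle^{-\tau}$. Choose a real Schwartz function $k$ whose transform equals 1 near 0 and vanishes outside $[-1/2,1/2]$. With $\ell=H^\kappa$, define

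$$\tilde b(\omega)=\int b(\omega-\ell se_1)k(s)\,ds .$$

All moments of $k$ of positive order vanish. Taylor's formula thus bounds both $|\tilde b-b|$ and $|\partial_1\tilde b-\partial_1b|$ by $C_n\ell^{n+\tau}H^{-n}\langle\omega\rangle^{-\tau}$. Taking $n$ large,

$$|\tilde b-b|+|\partial_1\tilde b|\le CH^{-1}\langle\omega\rangle^{-\tau}.$$

For almost every $\omega'$, the function $\tilde bU$ is square integrable in $\omega_1$, with spectrum in an interval of length $1+1/\ell$. Apply Lemma 3 to $\tilde b^2Q$ with $\sigma=1+1/\ell$, and integrate over $\omega'$. Dropping the term containing $\partial_1\tilde b$ and replacing $\tilde b$ by $b$ costs at most $CH^{-1}\int(Q+|\partial_1Q|)f$. Replacing $\sigma$ by 1 costs at most $C/\ell$. This proves (3.3).

*Step 4.* Choose a real smooth $\eta$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\eta(2^{-j}x)^2=1$ for $x>0$. By (2.5),

$$-\operatorname{Im}g=\sum_j2^{j\theta}(q_{j,+}^2-q_{j,-}^2),\qquad q_{j,\pm}(x)=\eta(\pm2^{-j}x)\,|2^{-j}x|^{\theta/2}\Big(\frac{\sin\varepsilon}\Delta\Big)^{1/2}.$$

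Each derivative $(y\,d/dy)^n\Delta^{-1/2}$ is bounded. So for $j\ge0$, Step 3 applies to $q_{j,\pm}$ with $H=2^j$, uniformly in $j$ and $L$. The resulting error terms sum to $C\sum_{j\ge0}2^{j(\theta-\kappa)}<\infty$. The terms with $j<0$ sum to a bounded function, and so contribute at most $C$. Thus (3.2) implies

$$\int\{\operatorname{Re}g(\omega_1)-\cot\varepsilon\,|\operatorname{Im}g(\omega_1)|\}\,Qf\le Cr^\theta .$$

By (2.5), the expression in braces is $L^\theta y^2/\Delta$. It is nonnegative, and at least $L^\theta/4$ when $|\omega_1|\ge L$. Repeating the argument in each coordinate gives (2.4). $\square$

## 4. Sharpness of the exponents

Let $X_N=R\cap N^{-1}\mathbb Z^d$, whose fill distance is $O(1/N)$. Any mean square derivatives may also be observed at these sites. Write

$$\|V\|_*^2=\int\langle\omega\rangle^{-2}|V|^2f .$$

If (2.1) holds with an exponent $\theta\in(0,2)$, summing over dyadic shells shows that every error satisfies

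$$\int\min(K^{-2},\langle\omega\rangle^{-2})|V|^2f\le CK^{\theta-2}\delta^\theta\|V\|^2,\qquad K\ge1. \tag{4.1}$$

**Theorem 3.** *In each of the following cases there are a density $f$ satisfying (1.1) and $c>0$ such that, for all large $N$, some error for the design $X_N$ satisfies*

$$\|V\|_*^2\ge cN^{-\theta}\|V\|^2. \tag{4.2}$$

*(a) $R=[0,1]^d$, $\alpha>d$ and $\theta=\theta_c$. If $\alpha-\theta_c$ is an odd integer, the lattice is first shifted by $e_1/(2N)$. In case (a) there is also a fixed $r_0$ with $M_{X_N}(r_0)\asymp N^{-\theta_c}$.*

*(b) $\alpha>d$ is an integer, $\theta>\theta_s$ is arbitrary, and $R$ is a suitable region with $C^\infty$ boundary, connected if $d\ge2$. Consequently, Theorem 1 fails for every exponent larger than $\theta_s$.*

Taking $d=1$ and $\alpha=2n$ in (a) shows that condition (3.3) of Stein (1999) cannot be dropped from his Theorem 3. Without it, the worst-case rate falls from $N^{-2n}$ to $N^{-\theta_c}$. Case (b) covers the decay rates of all Matérn densities with integer or half-integer smoothness.

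**Proof.** We construct an element of $\mathscr V_R$ that is singular at the boundary, although it is the projection of a function with faster decay.

*Step 1: the region and the density.* Let $I_k=\bigcup_{j=0}^{k-1}[2j,2j+1]$. In case (a), take $k=1$. In case (b), take $k$ large, and choose $R$ with

$$R\cap(\mathbb R\times[0,1]^{d-1})=I_k\times[0,1]^{d-1}.$$

For $d=1$ this means $R=I_k$. For $d\ge2$, the slabs can be rounded and joined outside this cylinder.

Let $W(x)=\sum W_me^{imx}$ equal $C_1$ when $\cos x>\cos x_0$, and $C_0$ otherwise. Here $x_0=\varepsilon_c$ in case (a) and $x_0=\pi/2$ in case (b). Write $x=\omega_1$, put $\phi=\pi(\alpha+1)/2$ and $\zeta=e^{i\phi\operatorname{sgn}x}$, and define

$$w(x)=W(|x|+\phi)=\sum_mW_m\zeta^me^{imx},\qquad f=w(\omega_1)\langle\omega\rangle^{-\alpha}.$$

Let $m$ range over the even and $l$ over the odd integers in $[0,2k-1]$. Set

$$H_{ml}=W_{m-l}\,\zeta^{m-l+1}.$$

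This matrix is real and independent of $x$. Indeed, the power of $\zeta$ is 0 in case (a), and $\zeta^2=(-1)^{\alpha+1}$ in case (b). Define $\varepsilon\in(0,\pi/2)$ by $\|H\|=W_0\cos\varepsilon$, where $\|H\|$ is the largest singular value.

In case (a), $W_0=C_0+(C_1-C_0)\varepsilon_c/\pi$ and $W_1=(C_1-C_0)\sin\varepsilon_c/\pi$. Hence $\varepsilon=\varepsilon_c$ by (1.2).

In case (b), $W_0=(C_0+C_1)/2$ and the other even coefficients vanish. The powers of $\zeta$ only change the signs of rows and columns of $H$. So $W_0+\|H\|$ is the largest eigenvalue of the Toeplitz matrix of $W$ of order $2k$. This eigenvalue is at most $C_1$ and tends to $C_1$ as $k\to\infty$. Hence $\varepsilon\downarrow\varepsilon_s$.

It therefore suffices to prove (4.2) with $\theta=2\varepsilon/\pi\in(0,1)$, and we use this value from now on.

*Step 2: a singular function.* Choose real unit vectors $(a_m)$ and $(a_l)$ with

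$$\sum_lH_{ml}a_l=\|H\|a_m,\qquad\sum_mH_{ml}a_m=\|H\|a_l .$$

Put $A_+=\sum a_me^{imx}$ and $A_-=\sum a_le^{ilx}$. With $\beta=(1+\theta)/2$, let

$$p(x)=(1-ix)^{\tau-\beta},\qquad p_-(x)=(1+ix)^{-\tau-\beta}.$$

These are transforms of distributions supported in $[0,\infty)$ and $(-\infty,0]$, respectively.

Expand $w\,(pA_++\bar pA_-)$ in powers of $e^{ix}$, treating $p$, $\bar p$ and $\zeta$ as coefficients. For $m$ and $l$ in the above range, the coefficient of $e^{imx}$ is $a_mW_0\pi_0$ and that of $e^{ilx}$ is $a_lW_0\bar\pi_0$, where

$$\pi_0=p+\cos\varepsilon\,\bar\zeta\bar p .$$

The identity $e^{i\pi\beta}-i\cos\varepsilon=-\sin\varepsilon$ gives

$$\langle x\rangle^{-\alpha}\pi_0=-\sin\varepsilon\,p_-+O(\langle x\rangle^{-\tau-\beta-1}). \tag{4.3}$$

To see this, compare leading terms as $x\to+\infty$, and take conjugates for $x\to-\infty$.

We also need an elementary estimate. Suppose $|b(x)|\le C\langle x\rangle^s$ and $|b'(x)|\le C\langle x\rangle^{s-1}$ for $x\ne0$. Splitting into $|y|<|x|/2$ and its complement shows that $|b(x-y)-b(x)|\le C\langle y\rangle^n\langle x\rangle^{s-1}$ for some $n$. Hence, for bounded $\Omega$,

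$$[\chi](b\Omega)=b\,[\chi]\Omega+O(\langle x\rangle^{s-1}). \tag{4.4}$$

If $\Omega$ has period $2\pi$, then $[\chi]$ multiplies its $j$th Fourier coefficient by $\chi(j)$.

Take $\chi_0$ supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$. Take $\chi_1$ supported in $(-1,2k)$ and equal to 1 near $[0,2k-1]$. Define

$$A=A_+[\chi_0]p+A_-\overline{[\chi_0]p},$$

which is the transform of a distribution supported in $I_k$. By (4.4), $[\chi_0]$ changes $p$ and $p_-$ by relative amounts $O(\langle x\rangle^{-1})$. Now apply (4.4) with $\chi_1$, separately to the parts on $x>0$ and $x<0$, and use (4.3). The result is

$$[\chi_1](\langle x\rangle^{-\alpha}wA)=-W_0\sin\varepsilon\,\big(A_+[\chi_0]p_-+A_-\overline{[\chi_0]p_-}\big)+\Gamma,\qquad\Gamma=O(\langle x\rangle^{-\tau-\beta-1}).$$

The first term on the right is the transform of a distribution vanishing on $\operatorname{int}I_k$. Therefore, so is $\langle x\rangle^{-\alpha}wA-\Gamma$.

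Choose a real nonzero $\nu\in C_c^\infty((0,1)^{d-1})$, omitting this factor if $d=1$. Put $U=A(\omega_1)\hat\nu(\omega')$, which belongs to $\mathscr V_R$ because $2\beta>1$. Define $\varphi$ by

$$\varphi f=\Gamma\hat\nu+(\langle\omega\rangle^{-\alpha}-\langle\omega_1\rangle^{-\alpha})\,wU .$$

Then $(U-\varphi)f$ is the transform of a distribution vanishing on $\operatorname{int}R$. Moreover,

$$|\varphi|f\le C\langle\omega_1\rangle^{-\tau-\beta-1}\langle\omega'\rangle^2|\hat\nu| .$$

It follows that

$$P\varphi=U,\qquad\int\langle\omega\rangle^2|\varphi|^2f<\infty. \tag{4.5}$$

*Step 3: an error that detects the singularity.* Fix an even $m$ with $a_m\ne0$. For a real $z_0\in C_c^\infty((0,1))$, put

$$z(t)=z_0\{N(t_1-m)\}\,\nu(t'),\qquad V=P(\hat z/f).$$

Then $(\Phi,V)=\int\Phi\,\bar{\hat z}$ for $\Phi\in\mathscr V_R$. Since $z$ and all its derivatives vanish on $X_N$, the function $V$ is orthogonal to $\mathscr V_{X_N}$. Also,

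$$\|V\|^2\le\int|\hat z|^2/f\le CN^{\alpha-1}.$$

For $N>4$, only the term $a_me^{imx}p$ of $A$ contributes to $(U,V)$. Changing variables,

$$|(U,V)|=cN^{\tau-\beta}\Big|\int(N^{-1}-iy)^{\tau-\beta}\,\overline{\hat z_0(y)}\,dy\Big| .$$

As $N\to\infty$, the integral tends to $2\pi$ times the value on $z_0$ of the distribution with transform $(-iy)^{\tau-\beta}$.

Unless $\tau-\beta$ is a nonnegative integer, this distribution is a nonzero multiple of $t^{\beta-\tau-1}$ on $(0,\infty)$. We can then choose $z_0$ to make the limit nonzero. The exception occurs exactly when $\alpha-\theta$ is an odd integer, which cannot happen in case (b). The distribution is then a derivative of a point mass at 0. In that case use the shifted lattice, and choose $z_0\in C_c^\infty((-1/2,1/2))$ with $z_0^{(\tau-\beta)}(0)\ne0$.

In all cases $V\neq0$ for large $N$, and by (4.5),

$$cN^{-\theta/2}\|V\|\le|(U,V)|=|(\varphi,V)|\le C\|V\|_* .$$

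This is (4.2).

*Step 4: the remaining assertions.* In case (a), Theorem 2 and (4.1) show that the frequencies $|\omega|>r_0$ contribute at most $Cr_0^{\theta-2}N^{-\theta}\|V\|^2$ to $\|V\|_*^2$. For $r_0$ large, (4.2) then gives $M_{X_N}(r_0)\ge cN^{-\theta}$. Theorem 2 gives the matching upper bound.

In case (b), suppose (2.1) held with an exponent $\theta'>\theta_s$. Since $M_X\le1$, we may assume $\theta'<2$. Choose $k$ so that $\theta<\theta'$. Then (4.1) with $K=1$ contradicts (4.2). $\square$

## 5. Using an incorrect spectral density

Let $f_0=f$ be the true density and $f_1=(1+\psi)f_0$ the presumed one. Assume that

$$1+\psi\ge c_0>0,\qquad|\psi(\omega)|\le D\langle\omega\rangle^{-\gamma},\quad\gamma>0. \tag{5.1}$$

For a predictand in $\mathscr V_R\setminus\mathscr V_X$, let $V_i$ be the error of its best linear predictor under $f_i$. Taking suprema over predictands, define

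$$\Lambda_1=\sup\frac{\|V_1-V_0\|^2}{\|V_0\|^2},\qquad\Lambda_2=\sup\frac{\big|\int\psi|V_1|^2f_0\big|}{\|V_1\|^2}.$$

These are the two criteria of Stein (1999). The first is the relative increase in mean squared error. The second is the relative error in the reported mean squared error.

**Corollary 1.** *Suppose $f_0$ satisfies (1.1) and (5.1) holds. Let $0<\theta<\theta_s$ if $R$ has $C^1$ boundary, or let $\theta=\theta_c$ if $R=[0,1]^d$. Then, uniformly over designs, as $\delta\downarrow0$,*

$$\Lambda_1=O\big(\delta^{\min(2\gamma,\theta)}(\log\delta^{-1})^{1\{2\gamma=\theta\}}\big),\qquad\Lambda_2=O\big(\delta^{\min(\gamma,\theta)}(\log\delta^{-1})^{1\{\gamma=\theta\}}\big).$$

**Corollary 2.** *Let $\psi=\frac12\langle\omega\rangle^{-2}$. In the setting of Theorem 3(a), both $\Lambda_1$ and $\Lambda_2$ have exact order $N^{-\theta_c}$. If $\alpha$ is an integer and $\theta>\theta_s$, there are a smooth region and a density $f_0$ satisfying (1.1) for which both are at least $cN^{-\theta}$ for the designs $X_N$ and all large $N$.*

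So the rates in Stein's lattice theorem carry over with $\theta$ in place of $\alpha$, and in general this loss cannot be avoided.

**Proof of Corollary 1.** We have $V_0-V_1\in\mathscr V_X$. The two orthogonality conditions give

$$\int(V_0-V_1)\bar\Phi\,f_1=(\psi V_0,\Phi),\qquad\Phi\in\mathscr V_X. \tag{5.2}$$

Taking $\Phi=V_0-V_1$ yields $c_0\|V_0-V_1\|\le\|\psi V_0\|$. Also $\|V_1\|\ge\|V_0\|$, and

$$\int|\psi||V_1|^2f_0\le2\int|\psi||V_0|^2f_0+2D\|V_1-V_0\|^2 .$$

Summing (2.1) over dyadic shells up to radius $1/\delta$ gives, for $\lambda>0$,

$$\int\langle\omega\rangle^{-\lambda}|V_0|^2f_0\le C\delta^{\min(\lambda,\theta)}(\log\delta^{-1})^{1\{\lambda=\theta\}}\|V_0\|^2 .$$

Apply this with $\lambda=2\gamma$ and $\lambda=\gamma$. $\square$

**Proof of Corollary 2.** The upper bounds in case (a) follow from Corollary 1. For the lower bounds, use as predictand the error $V$ of Theorem 3, scaled to have norm 1. Then $V_0=V$ and $\|V\|_*^2\ge cN^{-\theta}$.

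Here $c_0=1$, so $\|V_1-V\|\le\|\psi V\|\le\frac12\|V\|_*$. Hence $\|V_1\|_*\ge\frac12\|V\|_*$ and $\|V_1\|\le2$. This gives $\Lambda_2\ge cN^{-\theta}$.

For $\Lambda_1$, let $\theta'=\theta$ in case (a). In case (b), take $\theta'<\theta_s<\theta$, with both close to $\theta_s$. Thus (2.1) holds with exponent $\theta'$. Put

$$h=c_1N^{-(\theta-\theta')/(2-\theta')}.$$

By (2.3) and (4.1) with $K=1/h$, if $c_1$ is small enough,

$$\|V-S_hV\|_*^2\le Ch^{2-\theta'}N^{-\theta'}\le\tfrac1{16}\|V\|_*^2 .$$

From (2.3) we also have $\|\langle\omega\rangle^sS_hV\|\le Ch^{-s-1}\|V\|_*$ for $s=0$ and $s=1/2$.

Let $\Phi$ be the projection of $S_hV$ onto $\mathscr V_{X_N}$. Then $\|\Phi\|\le Ch^{-1}\|V\|_*$, and Lemma 1 gives

$$\|S_hV-\Phi\|\le CN^{-1/2}h^{-3/2}\|V\|_*=o(\|V\|_*).$$

So $\|V-\Phi\|_*\le\frac12\|V\|_*$ for large $N$. By (5.2),

$$\tfrac14\|V\|_*^2\le|(\psi V,\Phi)|\le Ch^{-1}\|V_1-V\|\,\|V\|_* .$$

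Therefore $\Lambda_1\ge ch^2N^{-\theta}$. In case (a), $h$ is constant. In case (b), the exponent $\theta+2(\theta-\theta')/(2-\theta')$ can be made arbitrarily close to $\theta_s$. $\square$

## Appendix

This appendix proves Lemma 3. We first show that every nonnegative trigonometric polynomial $Q$ of degree at most $N$ satisfies, for $s>0$,

$$\int_0^{2\pi}(Q'/N-sQ)_+\le\lambda(s)\int_0^{2\pi}Q,\qquad\lambda(s)=\frac{1-s\operatorname{arccot}s}{\pi}. \tag{A.1}$$

The polynomials in question with $\int Q=1$ form a compact convex set. The left side of (A.1) is convex and continuous in $Q$, so its maximum $\lambda$ is attained at an extreme point $Q$.

List the real zeros of $Q$ as $x_1,\dots,x_n$, each with half its multiplicity, and put $Q_1=\prod_j\sin^2\{(x-x_j)/2\}$. Then $Q/Q_1$ is strictly positive. If $n<N$, we could perturb $Q$ within the set by $\pm Q_1(c_1+c_2\cos x)$, for suitable small $(c_1,c_2)\ne0$. So $n=N$, and $Q=A^2$ with $A=c\prod_j\sin\{(x-x_j)/2\}$.

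Translate so that the maximum $M$ of $Q$ is attained at 0. Put $v=\cot(x/2)$, so that $-v'=1/(1-\cos x)$. Since $A'(0)=0$, the function $(A-\eta vA')^2$ is a nonnegative trigonometric polynomial of degree at most $N$ for every real $\eta$. Its derivative at $\eta=0$ is $\dot Q=-vQ'$. The function $Q'/N-sQ$ has finitely many zeros, so maximality gives

$$\int_E(\dot Q'/N-s\dot Q)=\lambda\int\dot Q,\qquad E=\{Q'/N>sQ\}.$$

The closure of $E$ avoids 0, and

$$\dot Q'/N-s\dot Q=-\{v(Q'/N-sQ)\}'-sv'Q .$$

The first term integrates to 0 over each component of $E$. Integrating by parts in $\int\dot Q=\int v(M-Q)'$, we obtain

$$s\int_E\frac{Q\,dx}{1-\cos x}=\lambda\int_0^{2\pi}G,\qquad G=\frac{M-Q}{1-\cos x}. \tag{A.2}$$

Let $S=Q'/(NQ)=N^{-1}\sum_j\cot\{(x-x_j)/2\}$ and $v_j=\cot(x_j/2)$. Since $S(0)=0$, we have $\sum v_j=0$. The addition formula for the cotangent then gives

$$S=\frac1N\sum_j\frac{1+v_j^2}{v_j-v}.$$

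Put $B=N^{-1}\sum(1+v_j^2)=-2S'(0)$. By the identity of Boole (1857), $\{v:S>y\}$ has Lebesgue measure $B/y$ for $y>0$.

The Bernstein–Szegő inequality states that $q'^2/N^2+q^2\le\max q^2$ for real trigonometric polynomials $q$ of degree at most $N$. Applied to $Q-M/2$, it gives $Q(1+S^2)\le M$. So the left side of (A.2) is at most

$$sMB\int_s^\infty\frac{dy}{y^2(1+y^2)}=\pi MB\,\lambda(s).$$

On the other hand, $G$ is a nonnegative trigonometric polynomial of degree less than $N$. Its mean equals its average over $N$ equally spaced points, so $\int G\ge2\pi G(0)/N$. Since $G(0)=-Q''(0)=NMB/2$, we get $\int G\ge\pi MB$. Thus $\lambda\le\lambda(s)$, which proves (A.1).

Now let $Q$ be as in Lemma 3, and rescale so that $\sigma=1$. Then $Q'$ is integrable. Apply (A.1) to $\sum_jQ(Nx+2\pi Nj)$ and let $N\to\infty$, to obtain

$$\int_{\mathbb R}(Q'-sQ)_+\le\lambda(s)\int_{\mathbb R}Q .$$

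For $s=\cot\varepsilon_c$, (1.2) gives $(C_1-C_0)\lambda(s)=C_0s$. Therefore

$$\int w(Q'-sQ)\le-C_0s\int Q+(C_1-C_0)\int(Q'-sQ)_+\le0 .$$

Reflecting $x$ gives the same bound with $-Q'$ in place of $Q'$. $\square$
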